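\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\numberwithin{equation}{section}

\title{Limit theorems for feed-forward networks of LRU caches\\ with Shot Noise request processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leonardi and Torrisi proved a law of large numbers, a large deviation principle and a central limit theorem for the eviction time of a single Least Recently Used (LRU) cache under the Shot Noise Model. We extend these results to finite feed-forward networks of LRU caches, with no approximation of the miss streams, when the cache sizes grow in proportion to the arrival rate $\lambda$ of new contents. The law of large numbers and the large deviation bounds need only a finite mean demand; the lower bound is proved outside a countable set of normalized cache sizes. If the popularity profiles have finite mean total variation and the characteristic times along each route are distinct, the eviction times are jointly asymptotically normal. If in addition the demand and the total variation have finite second moments, Che's approximation gives all the hit probabilities with error $O(1/\lambda)$. This order is optimal, and when two characteristic times coincide the error can be of exact order $1/\sqrt\lambda$.
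\end{abstract}

\section{Introduction}

Caches are seldom used alone. In a content delivery network, the requests that an edge cache cannot serve are passed to a parent cache, whose performance depends on the statistics of this miss stream. The usual way to evaluate such systems is Che's approximation \cite{che}, which was introduced for a two-level hierarchy. It replaces each Least Recently Used (LRU) cache by a cache that keeps a content for a deterministic \emph{characteristic time} after its last request. Networks of such timer caches are analyzed, exactly or approximately, in \cite{berger,fofack,garetto}.

The rigorous justifications of Che's approximation that we know of concern caches fed directly by the users. For a fixed catalogue they go back to Fagin \cite{fagin}; see also Fricker, Robert and Roberts \cite{fricker}. Jiang, Nain and Towsley \cite{jiang} obtained the rate $O(\sqrt{\log C/C})$ for a cache of size $C$ under independent stationary request processes. For the Shot Noise Model (SNM) of \cite{traverso}, in which the catalogue evolves in time, Leonardi and Torrisi \cite{LT} proved a law of large numbers, a large deviation principle and a central limit theorem for the eviction time, together with an error bound for the hit probability. They also studied two caches in series, but there Che's approximation is assumed. Olmos, Graham and Simonian \cite{olmos} showed that for one cache the error is of order $1/C$, under a smoothness condition, when $C$ is proportional to the content arrival rate $\lambda$. Recently Gao, Simchi-Levi and Yao \cite{gao} proved convergence of the hit ratio, in the same scaling, for a cache whose objects grow with each request.

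In this paper we treat every cache of a finite feed-forward network under the SNM, with sizes proportional to $\lambda$. For the eviction times we prove a law of large numbers and large deviation bounds with a variational rate function (Propositions \ref{p:lln} and \ref{p:ldp}). The bounds match for all but countably many normalized sizes of the cache considered. For profiles with finite mean total variation, and characteristic times which are distinct along each route, we prove a joint central limit theorem with a recursive formula for the covariance (Proposition \ref{p:clt}). Under a further second moment condition, the error of Che's approximation on the hit probabilities is $O(1/\lambda)$ at every depth, as it is for one cache (Proposition \ref{p:err}). The constants depend on the network and on the traffic, and we do not evaluate them. Two effects with no single-cache counterpart already appear for two caches in series (Proposition \ref{p:tandem}). The single-cache formula underestimates the variance of the second eviction time, and equal characteristic times can raise the error to the order $1/\sqrt\lambda$.

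The arguments of \cite{LT,olmos} rest on the Poisson law of the number of distinct contents requested in an interval. This is lost behind a cache. We derive the large deviations from Sanov's theorem and a continuity property of the network. The finer results follow the classical pattern of Bahadur's linearization of quantiles \cite{bahadur}, carried out by a leave-one-out argument with the Mecke formula. The main new ingredient is Lemma \ref{l:stab}: in a bounded time window, adding one content changes the hits and misses of only $O(1)$ other contents in the whole network.

\section{System description and motivations}

There are $K$ caches, of sizes $C_1,\dots,C_K$, and all contents have unit size. A \emph{route} is a nonempty subset of $\{1,\dots,K\}$. We fix a family $\mathcal R$ of routes which covers all the caches. Each request has a route $\rho\in\mathcal R$ and visits the caches of $\rho$ in increasing order, without delay, until it finds its content. A visit to cache $k$ is called an \emph{arrival} at $k$. It is a \emph{hit} if the content is there and a \emph{miss} otherwise. Each cache applies the LRU policy to its own arrivals, so cache $k$ holds the $C_k$ distinct contents which arrived at it most recently. Lines, trees and acyclic networks with random or content-dependent routes are all of this form.

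Whether a request reaches a downstream cache depends on the requests for all the other contents. This dependence is not monotone. When a miss at one cache becomes a hit, the next cache is not refreshed, and a later request may miss there. Thus neither independence nor a simple comparison argument is available.

We study the regime
\begin{equation}\label{scaling}
C_k=\lceil\lambda c_k\rceil,\qquad c_1,\dots,c_K>0\ \text{fixed},\qquad\lambda\to\infty,
\end{equation}
which is that of \cite{olmos}. In \cite{LT} the rate $\lambda$ is fixed and $C\to\infty$. For the eviction time of one cache the two regimes are equivalent (Remark \ref{r:single}). For caches in series \eqref{scaling} is the informative one, because at fixed $\lambda$ the first cache serves all repeated requests in the limit.

\section{Shot Noise Model and network analysis}

Contents enter the catalogue at the points $\xi_m$ of a Poisson process on $\R$ of intensity $\lambda\ge1$. They carry independent marks $Z_m$, distributed as $Z$. Given these data, the requests for content $m$ with route $\rho$ form a Poisson process of intensity $h_\rho(\cdot-\xi_m,Z_m)$, independently over $m$ and $\rho$. The profiles $h_\rho\ge0$ are measurable and vanish at negative times. We always assume
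\begin{equation}\label{mean}
0<v_\rho:=\EE\int_\R h_\rho(t,Z)\,\dd t<\infty\quad(\rho\in\mathcal R),\qquad\text{and set } v:=\sum_\rho v_\rho .
\end{equation}

The \emph{history} of a content is the finite set of pairs (time, route) of its requests. Let $\omega_\xi$ be the history of a content introduced at time $\xi$ with mark $Z$. The nonempty histories form a Poisson process $\Pi$ on the space $\Omega$ of nonempty histories. Its intensity measure is $\lambda\mu$, where
\[
\mu(\cdot):=\int_\R\PP(\omega_\xi\in\cdot)\,\dd\xi .
\]
The measure $\mu$ is invariant under the time shifts $\omega\mapsto\omega-r$. If $\Omega(J)$ is the set of histories with a request in $J\subset\R$, then $\mu(\Omega(J))\le v|J|$, where $|\cdot|$ is Lebesgue measure. Moreover, $\mu$-almost no history has a pair of request times in a given Lebesgue null subset of $\R^2$.

A history with only one request is called a \emph{singleton}. Its request arrives at every cache of its route. Hence the singletons arriving at $k$ do so at the times of a Poisson process, whose intensity is $\lambda q_k$ for some $q_k>0$.

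\subsection{Formal definition of the eviction times}

Let $X_k(s,t)$ be the number of contents with an arrival at $k$ in the open interval $(s,t)$. The first arrival of a content at $k$ is a miss. If $s<r$ are consecutive arrivals of a content at $k$, then
\begin{equation}\label{rule}
\text{the arrival at time $r$ is a hit}\iff X_k(s,r)<C_k .
\end{equation}
The arrivals at $k$ are determined by the outcomes (hit or miss) at the caches $j<k$. So \eqref{rule} defines the stationary network by induction on $k$. The \emph{eviction time} of cache $k$ and its \emph{age} at time $r$ are
\[
T_k:=\inf\{w>0:X_k(0,w)\ge C_k\},\qquad \tau_k(r):=\sup\{w>0:X_k(r-w,r)<C_k\}.
\]
For $K=1$, $T_1$ is the variable $T_C$ of \cite{LT}. The effect of a tagged content is discussed in Remark \ref{r:tag}. For all $s<r$ and $w>0$ we have
\begin{equation}\label{dual}
X_k(s,r)<C_k\iff r-s\le\tau_k(r),\qquad\qquad T_k\ge w\iff\tau_k(w)\ge w .
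\end{equation}
Almost surely, exactly $C_k$ contents have an arrival at $k$ in $[r-\tau_k(r),r)$.

\subsection{Che's approximation of the network}

Let $\theta=(\theta_1,\dots,\theta_K)$ be positive measurable functions on $\R$. In the \emph{timer network} $\theta$, an arrival at $k$ at time $r$ is a hit if and only if the same content has an arrival at $k$ in $[r-\theta_k(r),r)$. A timer network acts on each history separately.

The \emph{Che network} has constant timers $\bt=(t_1,\dots,t_K)$, defined recursively. The timers $t_1,\dots,t_{k-1}$ determine the arrivals at $k$, and we set
\[
g_k(w):=\mu\{\omega:\ \omega\text{ has an arrival at $k$ in }(0,w)\},\qquad t_k:=g_k^{-1}(c_k).
\]
Let $m_k(u)$ be the rate, under $\mu$, of the arrivals at $k$ which are not preceded within time $u$ by another arrival of the same history at $k$. Counting first arrivals in $(0,w)$ gives $g_k(w)=\int_0^w m_k(u)\,\dd u$. The function $m_k$ is continuous and $q_k\le m_k\le v$. In particular $t_k$ is well defined.

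\subsection{Asymptotic analysis of the eviction times}

\subsubsection{Law of large numbers and large deviations}

Let $\mathcal M$ be the set of measures on $\Omega$ which are finite on $\Omega(J)$ for every bounded $J$. For $\nu\in\mathcal M$ and $c=(c_1,\dots,c_K)$ we define the \emph{fluid network} $(\nu,c)$, again by induction on $k$. Let $X_k^\nu(s,t)$ be the $\nu$-measure of the set of histories with an arrival at $k$ in $(s,t)$. Every $\omega\in\Omega$ is then subjected to rule \eqref{rule}, with the condition $X_k^\nu(s,r)<c_k$ on the right. The LRU network is the fluid network $(\Pi/\lambda,(C_k/\lambda)_k)$. The Che network is the fluid network $(\mu,c)$, up to a $\mu$-null set. Put
\[
H(\nu):=\int(f\log f-f+1)\,\dd\mu\quad\text{if }\dd\nu=f\,\dd\mu,\qquad H(\nu):=\infty\quad\text{if }\nu\not\ll\mu,
\]
\[
I_k(x):=\inf\{H(\nu):\ \nu\in\mathcal M,\ X_k^\nu(0,x)=c_k\},\qquad x>0 .
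\]
The next two propositions need no assumption beyond \eqref{scaling} and \eqref{mean}.

\begin{Proposition}\label{p:lln}
For every $k$, $T_k\to t_k$ almost surely as $\lambda\to\infty$ along the integers, however the networks with different $\lambda$ are coupled.
\end{Proposition}

\begin{Proposition}\label{p:ldp}
Fix $k$ and $c_1,\dots,c_{k-1}$.

\noindent$(i)$ For every $c_k>0$, the function $I_k$ has compact level sets in $(0,\infty)$ and vanishes only at $t_k$. For every closed $\Gamma\subset(0,\infty)$,
\[
\limsup_{\lambda\to\infty}\frac1\lambda\log\PP(T_k\in\Gamma)\le-\inf_\Gamma I_k .
\]
$(ii)$ For all $c_k$ outside an at most countable set, and every open $\Gamma\subset(0,\infty)$,
\[
\liminf_{\lambda\to\infty}\frac1\lambda\log\PP(T_k\in\Gamma)\ge-\inf_\Gamma I_k .
\]
$(iii)$ If $k$ is the first cache of every route containing it, then $(ii)$ holds for all $c_k$, and $I_k(x)=g_k(x)-c_k-c_k\log(g_k(x)/c_k)$.
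\end{Proposition}

We do not know whether exceptional values in $(ii)$ can actually occur.

The proofs use two lemmas. A measurable set $E\subset\Omega$ is \emph{local} if $E\subset\Omega(J)$ for some bounded $J$. We give $\mathcal M$ the topology generated by the maps $\nu\mapsto\nu(E)$, $E$ local. An \emph{open cylinder} is the inverse image of an open subset of $\R^n$ under $n$ such maps. The first lemma is a standard Poisson form of Sanov's theorem, cf.\ \cite[Section 6.2]{dembo}.

\begin{Lemma}\label{l:sanov}
The sets $\{H\le\alpha\}$, $\alpha<\infty$, are compact. For every open cylinder $O$,
\[
\liminf_{\lambda\to\infty}\frac1\lambda\log\PP(\Pi/\lambda\in O)\ge-\inf_OH,\qquad
\limsup_{\lambda\to\infty}\frac1\lambda\log\PP(\Pi/\lambda\notin O)\le-\inf_{O^c}H .
\]
\end{Lemma}

\begin{Lemma}\label{l:cont}
Let $H(\nu)<\infty$ and $R,\eta>0$. There are a local set $B$ with $\nu(B)<\eta$ and a neighborhood of $(\nu,c)$ such that, for all $(\nu',c')$ in this neighborhood and all $k$:

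\noindent$(a)$ $|X_k^{\nu'}(s,t)-X_k^\nu(s,t)|\le\eta$ for $-R\le s<t\le R$, where $X_k^{\nu'}$ refers to the network $(\nu',c')$;

\noindent$(b)$ every $\omega\notin B$ has the same arrivals and outcomes at $k$ during $[-R,R]$ in the two networks.
\end{Lemma}

\begin{proof}[Proof of Proposition \ref{p:lln}]
By Proposition \ref{p:ldp}$(i)$, $\PP(|T_k-t_k|\ge\varepsilon)$ decays exponentially in $\lambda$ for every $\varepsilon>0$. Apply the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ldp}]
Suppose $H(\nu)<\infty$. Then $X_k^\nu$ is continuous, since $\nu\ll\mu$. By Jensen's inequality, $\nu(E)\to\infty$ along any sequence of local sets with $\mu(E)\to\infty$. Applying this to singletons gives
\begin{equation}\label{infinite}
X_k^\nu(s,t)\to\infty\qquad\text{as }t-s\to\infty .
\end{equation}
Hence $J_\nu:=\{x>0:X_k^\nu(0,x)=c_k\}$ is a nonempty compact interval.

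$(i)$ Let $0\le\alpha<\inf_\Gamma I_k$. If $H(\nu)\le\alpha$, then $J_\nu\cap\Gamma=\emptyset$. So there are $0<a<b$ with $[a,b]\cap\Gamma=\emptyset$ and
\begin{equation}\label{strict}
X_k^\nu(0,a)<c_k<X_k^\nu(0,b).
\end{equation}
By Lemma \ref{l:cont}, \eqref{strict} yields an open cylinder $O_\nu\ni\nu$ such that, for large $\lambda$, $\Pi/\lambda\in O_\nu$ implies $T_k\in[a,b]$. Finitely many $O_\nu$ cover $\{H\le\alpha\}$. Lemma \ref{l:sanov}, applied to their union, gives the upper bound.

For any finite $\alpha$, the same covering argument shows that the intervals $J_\nu$ with $H(\nu)\le\alpha$ lie in one compact subset of $(0,\infty)$. The map $(\nu,x)\mapsto X_k^\nu(0,x)$ is continuous on $\{H\le\alpha\}\times(0,\infty)$. So the set $\{(\nu,x):H(\nu)\le\alpha,\ x\in J_\nu\}$ is compact. It follows that the infimum defining $I_k$ is attained when it is finite, and that $I_k$ has compact level sets. Since $H$ vanishes only at $\mu$, $I_k$ vanishes only at $t_k$.

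$(ii)$ The function $X_k^\nu$ does not depend on $c_k$. For rational $0<a<b$ and $y>0$ put
\[
\Lambda_{a,b}(y):=\inf\{H(\nu):X_k^\nu(0,a)<y<X_k^\nu(0,b)\}.
\]
The cylinders $O_\nu$ and Lemma \ref{l:sanov} give $\liminf\lambda^{-1}\log\PP(T_k\in[a,b])\ge-\Lambda_{a,b}(c_k)$. It therefore suffices to prove that $\Lambda_{a,b}(c_k)\le I_k(x)$ whenever $a<x<b$.

Let $X_k^\nu(0,x)=c_k$ and $H(\nu)<\infty$. Let $E$ be the set of singletons arriving at $k$ in $(x,b)$, and put $\nu_\zeta:=\nu+\zeta\mu|_E$ for $\zeta>0$. The two fluid networks agree up to time $x$. Hence $X_k^{\nu_\zeta}(0,a)\le c_k<X_k^{\nu_\zeta}(0,b)$. Also $H(\nu_\zeta)\to H(\nu)$ as $\zeta\downarrow0$, by dominated convergence. Thus
\[
\limsup_{y\downarrow c_k}\Lambda_{a,b}(y)\le I_k(x).
\]
For any function $\Lambda$, the points $y_0$ with $\limsup_{y\downarrow y_0}\Lambda(y)<\Lambda(y_0)$ form an at most countable set. Indeed, each of them is isolated from the right in $\{\Lambda>\alpha\}$ for some rational $\alpha$. Excluding these points for all rational $a,b$ proves $(ii)$.

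$(iii)$ Here $X_k^\nu(0,x)=\nu(E_x)$, where $E_x$ does not depend on $\nu$ and $\mu(E_x)=g_k(x)$. By Jensen's inequality the optimal density equals $c_k/g_k(x)$ on $E_x$ and $1$ elsewhere. This gives the formula. The optimal $\nu$ satisfies \eqref{strict} for all $a<x<b$, so $\Lambda_{a,b}(c_k)\le I_k(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sanov}]
The densities of the measures in $\{H\le\alpha\}$ are uniformly integrable on every local set. Compactness follows from the Dunford--Pettis and Tychonoff theorems and the weak lower semicontinuity of $H$. An open cylinder depends only on the masses of finitely many disjoint local sets. Their counts under $\Pi$ are independent Poisson variables, to which Cram\'er's theorem applies. By Jensen's inequality, the Cram\'er rate of a vector of masses is the minimum of $H$ over the measures having these masses.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:cont}]
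We first show that, in the network $(\nu,c)$,
\begin{equation}\label{null}
\nu\{\omega:\ \omega\text{ has consecutive arrivals $s<r$ at $k$ with }X_k^\nu(s,r)=c_k\}=0 .
\end{equation}
The function $X_k^\nu$ is monotone along each line $s+r=\text{const}$, so the set $\{X_k^\nu=c_k\}$ meets the line in an interval. By Fubini's theorem the endpoints of these intervals form a Lebesgue null set. They may be ignored, because $\nu\ll\mu$. For any other $(s,r)$ in $\{X_k^\nu=c_k\}$ there are rationals $s'<s<s''<r''<r<r'$ with $X_k^\nu(s',r')=X_k^\nu(s'',r'')$. A history with consecutive arrivals $s,r$ is counted on the left of this equality and not on the right. Such histories form a $\nu$-null set for each rational quadruple, and \eqref{null} follows.

We now use induction on $k$. Suppose the assertions hold for the caches $j<k$, for all $R$ and $\eta$. By \eqref{infinite}, choose $R'>R$ with $X_k^\nu(-R',-R)>c_k+1$. Let $0<\eta'<\min(1,\eta)/5$. There is a local set $B'$ with $\nu(B')<\eta'$ outside which the arrivals at $k$ during $[-R',R']$ agree in the two networks. Shrinking the neighborhood, we may assume that $\nu'(B')<\eta'$ and $|c_k'-c_k|<\eta'$.

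Let $E(s,t)$ be the set of histories with an arrival at $k$ in $(s,t)$ in the network $(\nu,c)$. On subintervals of $[-R',R']$ we have $|X_k^{\nu'}(s,t)-\nu'(E(s,t))|\le\eta'$. The sets $E(s,t)$ increase with the interval, and $\nu(E(s,t))$ is continuous. So finitely many conditions on $\nu'$, imposed at the points of a grid, ensure that $|\nu'(E(s,t))-\nu(E(s,t))|\le\eta'$ throughout. Hence $|X_k^{\nu'}-X_k^\nu|\le2\eta'$ on subintervals of $[-R',R']$, which gives $(a)$.

Consider an arrival at $k$ at time $r\in[-R,R]$ of a history outside $B'$. If this history has no arrival at $k$ in $[-R',r)$, it is a miss in both networks. Otherwise let $s$ be the preceding arrival. The outcomes agree unless $|X_k^\nu(s,r)-c_k|\le3\eta'$. Histories are finite, so by \eqref{null} the $\nu$-measure of those containing such a pair tends to $0$ with $\eta'$. Adding them to $B'$ gives $(b)$ for small $\eta'$.
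\end{proof}

\subsubsection{Normal approximation}\label{s:clt}

We use the following conditions, in which $1\le\beta\le2$ and $\mathrm{TV}$ is the total variation on $\R$.
\begin{itemize}
\item[$(V_\beta)$] There is a measurable $V$ with $\EE[V(Z)^\beta]<\infty$ and $\sum_\rho\big(\int h_\rho(t,z)\,\dd t+\mathrm{TV}(h_\rho(\cdot,z))\big)\le V(z)$ for all $z$.
\item[$(D)$] $t_j\ne t_l$ whenever $j\ne l$ belong to a common route.
\end{itemize}
Since $t_k$ is strictly increasing in $c_k$, condition $(D)$ excludes at most $k-1$ values of $c_k$ once $c_1,\dots,c_{k-1}$ are chosen.

Let $\varphi_k(\omega)$ be the indicator that $\omega$ has an arrival at $k$ in $[-t_k,0)$ in the Che network. For $j<k$, feed the Che network with the history $\omega_\xi\cup\{(r-t_j,\rho),(r,\rho')\}$. If the two added requests are consecutive arrivals at $j$, let $\Delta$ be the value of $\varphi_k$ when the later one is declared a hit at $j$, minus its value when it is declared a miss. Otherwise let $\Delta:=0$. Set
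\begin{equation}\label{kappa}
\kappa_{kj}(r):=\sum_{\rho,\rho'}\int_\R\EE\big[h_\rho(r-t_j-\xi,Z)\,h_{\rho'}(r-\xi,Z)\,\Delta\big]\,\dd\xi .
\end{equation}
This kernel measures the response of the occupancy of cache $k$ to the timer of cache $j$ at time $r$. We shall see that it is bounded and compactly supported under $(V_1)$. Define recursively
\begin{equation}\label{psi}
\psi_k(\omega):=-\frac1{m_k(t_k)}\Big(\varphi_k(\omega)+\sum_{j<k}\int_\R\kappa_{kj}(r)\,\psi_j(\omega-r)\,\dd r\Big).
\end{equation}

\begin{Proposition}\label{p:clt}
Assume $(V_1)$ and $(D)$. As $\lambda\to\infty$,
\[
\sqrt\lambda\,(T_k-t_k)_{1\le k\le K}\overset{law}\longrightarrow\mathcal N(0,\Sigma),\qquad
\Sigma_{kl}:=\int\psi_k(\omega-t_k)\,\psi_l(\omega-t_l)\,\mu(\dd\omega),
\]
and $\Sigma_{kk}>0$ for every $k$. For $K\le2$ condition $(D)$ is not needed.
\end{Proposition}

\begin{Remark}\label{r:single}
For one cache of size $C$, the variable $\lambda g_1(T_1)$ has the Gamma law with shape $C$ and unit scale \cite[Section 5]{olmos}. So the law of $Y_C:=\lambda g_1(T_1)/C$ does not depend on $\lambda$. Take $\lambda=C$ and $c_1=1$. Proposition \ref{p:ldp} then gives the rate function $y-1-\log y$ for $Y_C$. Proposition \ref{p:clt}, in which $\Sigma_{11}=c_1/m_1(t_1)^2$, gives $\sqrt C(Y_C-1)\to\mathcal N(0,1)$. Read at fixed $\lambda$, and under the conditions on $g_1$ imposed in \cite{LT}, these yield the limit theorems of that paper.
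\end{Remark}

The proof uses four lemmas, for which we assume $(V_1)$. Condition $(D)$ is used only where stated. The letter $A$ denotes constants which may depend on the model and on the integers $p,n$ below, but not on $\lambda$. A random variable has \emph{bounded moments} if each of its $L^p$ norms is bounded in $\lambda\ge1$. We use the Mecke formula \cite[Theorems 4.1 and 4.4]{last}: for a Poisson process $N$ with intensity measure $\pi$,
\[
\EE\sum_{\substack{x_1,\dots,x_p\in N\\ \text{distinct}}}f(x_1,\dots,x_p,N)=\int\EE f\big(x_1,\dots,x_p,N\cup\{x_1,\dots,x_p\}\big)\,\pi(\dd x_1)\cdots\pi(\dd x_p).
\]

Put $\delta:=\frac12\min_kt_k$ and $L:=2\max_kt_k$. Fix $\varepsilon_0\in(0,\delta/2)$ such that $|t_j-t_l|>2\varepsilon_0$ whenever $t_j\ne t_l$. Define the windows
\[
W_k:=[-(K+1-k)L,\,0]\quad(0\le k\le K),\qquad W:=W_0 .
\]
Timers $\theta$ are \emph{admissible} if $\theta_j=t_j$ outside $W_j$ for all $j$, and $\|\theta-\bt\|:=\max_j\sup|\theta_j-t_j|\le\varepsilon_0$.

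A request $(r,\rho)$ is \emph{fresh} if its history has no request with route $\rho$ in $(r-\delta,r)$. A history has at most one fresh request per route in a half-open interval of length $\delta$. A \emph{link} is a pair of requests of one history, at times $s$ and $r$, such that $\delta\le r-s\le L$ and the later request is fresh. The link is \emph{$\varepsilon$-critical at $j$} if $r\in W$, cache $j$ is on the route of the later request, and $|r-s-t_j|\le\varepsilon$. We record three facts.

\smallskip
\noindent(F1) \emph{In an admissible timer network, consecutive arrivals $s<r$ of a history at a cache $j$ form a link if $\delta\le r-s\le L$.} Indeed, a request in $(r-\delta,r)$ with the same route as $r$ would arrive at the first cache of that route. If that cache is $j$, then $s$ and $r$ are not consecutive. If not, then $r$ is a hit there and does not reach $j$.

\smallskip
\noindent(F2) \emph{The set of histories having a link with $(s,r)\in E\subset\R^2$ has $\mu$-measure at most $A|E|$.} Indeed, the fresh requests with route $\rho$ have the profile
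\[
\hat h_\rho(u,z):=h_\rho(u,z)\exp\Big(-\int_{u-\delta}^uh_\rho(t,z)\,\dd t\Big).
\]
Its integral over an interval $J$ of length $\delta$ is at most $1$. Also $\sup_Jh_\rho\le\delta^{-1}\int_Jh_\rho+\mathrm{TV}_J(h_\rho)$. Summing over a partition of $\R$ into such intervals gives
\begin{equation}\label{pair}
\int_\R h_\rho(u-w,z)\,\hat h_{\rho'}(u,z)\,\dd u\le AV(z)\qquad\text{for all }w .
\end{equation}
By the Mecke formula for $\omega_\xi$ given $Z$, links therefore have a density at most $A\,\EE V(Z)$ in $(s,r)$.

\smallskip
\noindent(F3) \emph{If $\theta$ is admissible and $\theta_j=\tau_j$ on $W_j$ for all $j<k$, then the LRU network and the timer network have the same outcomes at $j$ during $W_j$ for $j<k$, and the same arrivals at $k$ during $W_{k-1}$.} This follows from \eqref{dual} by induction, since $[r-L,r]\subset W_{j-1}$ for $r\in W_j$.

\smallskip
Let $y_j(r)$ be $\tau_j(r)-t_j$ truncated to $[-\varepsilon_0,\varepsilon_0]$. This is a stationary process. Let $\theta(\Pi)$ denote the admissible timers $t_j+y_j\ind_{W_j}$, and put $U:=\|\theta(\Pi)-\bt\|$. A \emph{test function} is one of the following functions of a history and of admissible timers:
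\begin{align*}
F_k^{\rm in}(\omega,\theta)&:=\ind\{\omega\text{ has an arrival at $k$ in }[-\theta_k(0),0)\},\\
F_{k,\rho}^{\rm miss}(\omega,\theta)&:=\#\{\text{requests of $\omega$ with route $\rho$ which miss at $k$ during }[-\delta,0)\}.
\end{align*}
A request which misses somewhere is fresh, so both take values in $\{0,1\}$. Both vanish outside $\Omega(W)$. An \emph{$n$-extension} of $\Pi$ is a configuration $\Pi'$ obtained by adding at most $n$ arbitrary histories. Primed quantities refer to $\Pi'$.

\begin{Lemma}\label{l:apriori}
There are a constant $A_0$ and a variable $M=M(\Pi)\ge0$ with bounded moments such that, on the event $G_n:=\{A_0(M+n+1)\le\varepsilon_0\sqrt\lambda\}$, every $n$-extension satisfies
\[
\max_k\sup_{r\in W_k}|\tau_k'(r)-t_k|\le A_0(M+n+1)/\sqrt\lambda .
\]
In particular $\sqrt\lambda\,U$ has bounded moments, and $\PP(G_n^c)\le A\lambda^{-p}$ for all $n,p$.
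\end{Lemma}

\begin{Lemma}\label{l:stab}
For every $n$ there are a set $B=B(\Pi)\subset\Omega(W)$ and a variable $b=b(\Pi)$ with bounded moments such that $\lambda\mu(B)\le b$ and the following holds. For every $n$-extension $\Pi'$ and every test function $F$,
\[
F(\omega,\theta(\Pi'))=F(\omega,\theta(\Pi))\qquad\text{for all }\omega\notin B .
\]
Moreover, $|\tau_k'(0)-\tau_k(0)|\le b/\lambda$ on $G_n$ for every $k$.
\end{Lemma}

\begin{Lemma}\label{l:mecke}
For a test function $F$ put $u(\omega,\Pi):=F(\omega,\theta(\Pi))-F(\omega,\bt)$ and
\[
S:=\sum_{\omega\in\Pi}u(\omega,\Pi),\qquad\bar S:=\lambda\int u(\omega,\Pi)\,\mu(\dd\omega).
\]
Then $\EE|\bar S|\le A\sqrt\lambda$, $\ |\EE S-\EE\bar S|\le A$ and $\ \EE(S-\bar S)^2\le A\sqrt\lambda$.
\end{Lemma}

\begin{Lemma}\label{l:lin}
Assume $(D)$ and put $\varpi(\varepsilon):=\varepsilon+\EE[V(Z)\min(1,\varepsilon V(Z))]$. Uniformly over admissible $\theta$, with $\varepsilon:=\|\theta-\bt\|$,
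\[
\int\big(F_k^{\rm in}(\omega,\theta)-F_k^{\rm in}(\omega,\bt)\big)\,\mu(\dd\omega)
=m_k(t_k)(\theta_k(0)-t_k)+\sum_{j<k}\int\kappa_{kj}(r)(\theta_j(r)-t_j)\,\dd r+O(\varepsilon\varpi(\varepsilon)).
\]
The kernel $\kappa_{kj}$ is bounded and vanishes outside $W_j$. For these assertions $(D)$ is needed only among the caches $j<k$. The same expansion holds for $F_{k,\rho}^{\rm miss}$, without the first term and with suitable bounded kernels supported in $W_j$, $j\le k$.
\end{Lemma}

\begin{proof}[Proof of Proposition \ref{p:clt}]
Put $e_\lambda:=\lambda^{-1}+\EE[U\varpi(U)]$. The function $\varpi$ is bounded on $[0,\varepsilon_0]$ and tends to $0$ at $0$. So Lemma \ref{l:apriori} and the Cauchy--Schwarz inequality give $e_\lambda=o(\lambda^{-1/2})$.

Write $\widetilde\Pi(f):=\sum_{\omega\in\Pi}f(\omega)-\lambda\int f\,\dd\mu$. On $G_0$ we have $\sum_{\omega\in\Pi}F_k^{\rm in}(\omega,\theta(\Pi))=C_k$, by (F3). On $G_0^c$ the two sides differ by at most $C_k+\Pi(\Omega(W))$, so their difference is $O(1)$ in $L^1$. Moreover $F_k^{\rm in}(\cdot,\bt)=\varphi_k$ and $\int\varphi_k\,\dd\mu=c_k$. Thus, for this test function, $S=-\widetilde\Pi(\varphi_k)+O(1)$ in $L^1$. We replace $S$ by $\bar S$ using Lemma \ref{l:mecke}, and expand $\bar S$ using Lemma \ref{l:lin}. This gives
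\begin{equation}\label{linear}
m_k(t_k)\,y_k(0)+\sum_{j<k}\int\kappa_{kj}(r)\,y_j(r)\,\dd r=-\frac{\widetilde\Pi(\varphi_k)}\lambda+R_k,
\end{equation}
where
\begin{equation}\label{rem}
\EE|R_k|\le A(\lambda^{-3/4}+e_\lambda),\qquad|\EE R_k|\le Ae_\lambda .
\end{equation}
By \eqref{psi}, stationarity and induction on $k$,
\begin{equation}\label{bahadur}
\sup_{r\in\R}\EE\Big|\sqrt\lambda\,y_k(r)-\lambda^{-1/2}\,\widetilde\Pi\big(\psi_k(\cdot-r)\big)\Big|\longrightarrow0 .
\end{equation}

Each $\psi_k$ is bounded and vanishes outside a local set. The map $r\mapsto\psi_k(\cdot-r)$ is continuous in $L^2(\mu)$, because this holds for the $\varphi_j$ and is preserved by \eqref{psi}. Fix $x\in\R^K$ and put $w_k:=t_k+x_k/\sqrt\lambda$. By \eqref{bahadur} and the central limit theorem for compound Poisson vectors, $(\sqrt\lambda\,y_k(w_k))_k$ converges in law to $\mathcal N(0,\Sigma)$.

On the singletons $\{(s,\rho)\}$ with $k\in\rho$, the function $-m_k(t_k)\psi_k$ is the sum of $\ind_{[-t_k,0)}(s)$ and of convolutions, which are continuous in $s$. It therefore has a jump, and $\Sigma_{kk}>0$. Finally, for large $\lambda$, \eqref{dual} gives
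\[
\{\sqrt\lambda\,(T_k-t_k)\ge x_k\text{ for all }k\}=\{\sqrt\lambda\,y_k(w_k)\ge x_k\text{ for all }k\}.
\]
This proves the convergence. We have used $(D)$ only among the caches $j<K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:apriori}]
Let $X_k^0(s,t)$ be the analogue of $X_k(s,t)$ in the Che network fed by $\Pi$. Let $Q(\varepsilon)$ be the number of histories of $\Pi$ with an $\varepsilon$-critical link. By (F2), $\EE Q(\varepsilon)\le A\lambda\varepsilon$. Define $M$ by
\[
\sqrt\lambda\,M:=\max_k\sup_{(s,t)\subset W}|X_k^0(s,t)-\lambda g_k(t-s)|+\sup_{\varepsilon\le\varepsilon_0}|Q(\varepsilon)-\EE Q(\varepsilon)| .
\]
Since $Q$ is a Poisson process in $\varepsilon$, the last term is $O(\sqrt\lambda)$ in every $L^p$, by Doob's inequality.

For the first term we use dyadic chaining on $W$, down to the first level $i_0$ with $2^{i_0}\ge\sqrt\lambda$. Moving one endpoint by one step of level $i$ changes $X_k^0$ by a Poisson variable of mean at most $A\lambda2^{-i}$. After centering, its $L^p$ norm is at most $A(\lambda2^{-i})^{1/2}$. There are $O(4^i)$ such increments. So their maximum has $L^p$ norm at most $A\sqrt\lambda\,2^{-i(1/2-2/p)}$, which is summable over $i$ for $p>4$. Between the points of the last grid, the monotonicity of $X_k^0$ and the bound $g_k'\le v$ leave an error $O(\sqrt\lambda)$. Hence $M$ has bounded moments.

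Suppose that $\sup_{W_j}|\tau_j'-t_j|\le\varepsilon\le\varepsilon_0$ for all $j<k$. By (F1) and (F3), a history with no $\varepsilon$-critical link has the same arrivals at $k$ during $W_{k-1}$ as in the Che network. So, for $r\in W_k$ and $0<w\le L$,
\[
|X_k'(r-w,r)-\lambda g_k(w)|\le\sqrt\lambda\,M+A\lambda\varepsilon+n .
\]
Recall that $g_k'\ge q_k$ and $|C_k-\lambda g_k(t_k)|\le1$. Taking $w=t_k\pm\varepsilon'$, we get $\sup_{W_k}|\tau_k'-t_k|\le\varepsilon'$ with $\varepsilon':=A(\varepsilon+(M+n+1)/\sqrt\lambda)$, provided $\varepsilon'\le\varepsilon_0$. Here $A$ does not depend on $n$. Induction on $k$, starting from $\varepsilon=0$, proves the bound. The last assertions follow, since $U\le\varepsilon_0<A_0(M+1)/\sqrt\lambda$ on $G_0^c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:stab}]
\emph{Step 1: the level sets of $X_k$ are thin.} For integers $d\ge0$ put
\[
\ell_k(r,d):=\big|\{s\in[r-L,r):|X_k(s,r)-C_k|\le d\}\big| .
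\]
We claim that, for all $r$ and $p$,
\begin{equation}\label{thin}
\|\ell_k(r,d)\|_p\le A(d+1)/\lambda .
\end{equation}
The arrival times of singletons at $k$ divide $\R$ into spacings. Let $\sigma(u)$ be the length of the spacing containing $u$, so that $\|\sigma(u)\|_p\le A/\lambda$. Fix an integer $i$ and let
\[
E:=\{(s,r):\ 0\le r\le1,\ r-L\le s<r,\ X_k(s,r)=i\}.
\]
The count $X_k(s,r)$ increases strictly when either endpoint moves outwards past a singleton. So every horizontal or vertical section of $E$ lies in the closure of one spacing, and the integral of $1/\sigma$ over the section is at most $1$. Let $E_r$ be the section at a given $r$. Then
\[
\int_0^1|E_r|^p\,\dd r\le\iint_E\sigma(s)^{p-1}\,\dd s\,\dd r\le\iint_E\Big(\frac{\sigma(s)^p}{\sigma(r)}+\frac{\sigma(r)^p}{\sigma(s)}\Big)\dd s\,\dd r\le2\int_{-L}^1\sigma(u)^p\,\dd u .
\]
The middle inequality is checked separately for $\sigma(s)\ge\sigma(r)$ and $\sigma(s)<\sigma(r)$. By stationarity $\EE|E_r|^p\le A\lambda^{-p}$, uniformly in $i$. Summing the $L^p$ norms over $2d+1$ values of $i$ gives \eqref{thin}.

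Let $B_k(d)$ be the random set of all $\omega\in\Omega$ which have either
\begin{itemize}
\item a link $(s,r)$ with $r\in W_k$ and $|X_k(s,r)-C_k|\le d$, or
\item a request at a time $s\in[-L,0)$ with $|X_k(s,0)-C_k|\le d$.
\end{itemize}
By (F2), $\mu(B_k(d))\le A\int_{W_k}\ell_k(r,d)\,\dd r+v\,\ell_k(0,d)$. Therefore
\begin{equation}\label{muB}
\|\lambda\mu(B_k(d))\|_p\le A(d+1).
\end{equation}
We shall substitute random values for $d$. Suppose that $\|Y(d)\|_p\le A(d+1)$ for all $p$ and $d$, and that $D\ge0$ is integer valued with bounded moments. Whatever their joint law, the Cauchy--Schwarz inequality gives
\begin{equation}\label{subst}
\EE|Y(d+D)|^p\le\sum_{i\ge0}\|Y(d+i)\|_{2p}^p\,\PP(D=i)^{1/2}\le A(d+1)^p .
\end{equation}

\emph{Step 2: a pathwise comparison.} Define the following functions of $\Pi$ alone:
\[
D_k^n:=n+\sum_{j<k}\Pi\big(B_j(D_j^n)\big).
\]
We claim that on $G_n$, for every $n$-extension,
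\begin{equation}\label{compare}
|X_k'(s,t)-X_k(s,t)|\le D_k^n\qquad\text{for }(s,t)\subset W_{k-1}.
\end{equation}
Suppose this holds for the caches $j<k$. Run a history $\omega$ through the timer networks $\theta(\Pi)$ and $\theta(\Pi')$. Suppose that $j<k$ is the first cache at which some outcome differs. By (F1), $\omega$ has a link $(s,r)$ with $r\in W_j$ for which exactly one of $r-s\le\tau_j(r)$ and $r-s\le\tau_j'(r)$ holds. By \eqref{dual}, exactly one of $X_j(s,r)$ and $X_j'(s,r)$ is less than $C_j$. Hence $\omega\in B_j(D_j^n)$. So the histories outside $\bigcup_{j<k}B_j(D_j^n)$ have the same arrivals at $k$ in the two timer networks. With (F3), this proves \eqref{compare}.

\emph{Step 3: moments.} We prove by induction on $k$ that $D_k^n$ has bounded moments for every $n$. This is clear for $k=1$. Assume it for $k$. By \eqref{compare}, on $G_p$ every $p$-extension satisfies $B_k'(d)\subset B_k(d+D_k^p)$. By the Mecke formula, the $p$th factorial moment of $\Pi(B_k(d))$ is therefore at most
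\[
\EE\big[\big(\lambda\mu(B_k(d+D_k^p))\big)^p\big]+\big(\lambda\mu(\Omega(W))\big)^p\,\PP(G_p^c)\le A(d+1)^p .
\]
Here we used \eqref{muB}, \eqref{subst} and Lemma \ref{l:apriori}. Thus $\|\Pi(B_k(d))\|_p\le A(d+1)$ for all $p$ and $d$. By \eqref{subst}, $D_{k+1}^n=D_k^n+\Pi(B_k(D_k^n))$ has bounded moments.

\emph{Step 4: conclusion.} Let $B:=\bigcup_kB_k(D_k^n)$ on $G_n$, and $B:=\Omega(W)$ on $G_n^c$. Let $b:=\lambda\mu(B)+\lambda\sum_k\ell_k(0,D_k^n)$. By \eqref{thin}--\eqref{subst} and Lemma \ref{l:apriori}, $b$ has bounded moments. On $G_n^c$ there is nothing more to prove. On $G_n$, the argument of Step 2 shows that every $\omega\notin B$ has the same outcomes at all caches under $\theta(\Pi)$ and $\theta(\Pi')$. If $s$ belongs to exactly one of the intervals $[-\tau_k(0),0)$ and $[-\tau_k'(0),0)$, then $|X_k(s,0)-C_k|\le D_k^n$, by \eqref{dual} and \eqref{compare}. So $|\tau_k'(0)-\tau_k(0)|\le\ell_k(0,D_k^n)$, and no $\omega\notin B$ has a request at such a time $s$. This proves both assertions.
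\end{proof}

\begin{proof}[Proof of Lemma \ref{l:mecke}]
If $u(\omega,\Pi)\ne0$, then by (F1) $\omega$ has a $U$-critical link or a request within distance $U$ of $-t_k$. By (F2), $Y:=\lambda\int|u(\omega,\Pi)|\,\mu(\dd\omega)\le A\lambda U$. Hence $\|Y\|_2\le A\sqrt\lambda$, which gives the first bound.

Take $B$ and $b$ from Lemma \ref{l:stab} with $n=2$. For every $2$-extension we have $|u(\omega,\Pi')-u(\omega,\Pi)|\le\ind_B(\omega)$, and so $|\bar S(\Pi')-\bar S(\Pi)|\le b$. The Mecke formula gives
\begin{align*}
\EE S&=\lambda\int\EE\,u(\omega,\Pi\cup\{\omega\})\,\mu(\dd\omega),\\
\EE[S\bar S]&=\lambda\int\EE\big[u(\omega,\Pi\cup\{\omega\})\,\bar S(\Pi\cup\{\omega\})\big]\,\mu(\dd\omega),\\
\EE S^2&=\lambda\int\EE\,u(\omega,\Pi\cup\{\omega\})^2\,\mu(\dd\omega)\\
&\quad+\lambda^2\iint\EE\big[u(\omega,\Pi\cup\{\omega,\omega'\})\,u(\omega',\Pi\cup\{\omega,\omega'\})\big]\,\mu(\dd\omega)\mu(\dd\omega').
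\end{align*}
We replace each extension by $\Pi$. The first identity gives $|\EE S-\EE\bar S|\le\EE b$. Both $\EE[S\bar S]$ and the last term of $\EE S^2$ differ from $\EE\bar S^2$ by at most $\EE[2Yb+b^2]$. Since $|u|\le1$, the first term of $\EE S^2$ is at most $\EE[Y+b]$. Hence
\[
\EE(S-\bar S)^2\le\EE[Y+b]+3\,\EE[2Yb+b^2]\le A\sqrt\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lin}]
Let $F$ be the test function. We disregard the caches whose outcomes cannot affect it, also in the definition of critical links. These are the caches $j\ge k$ for $F_k^{\rm in}$ and $j>k$ for $F_{k,\rho}^{\rm miss}$. ``Critical'' will mean $\varepsilon$-critical. By $(D)$ and the choice of $\varepsilon_0$, a link is critical at no more than one cache.

For $F=F_k^{\rm in}$, put $x:=\theta_k(0)$ and let $F^x$ be the same indicator with the observation interval held fixed at $[-x,0)$. By (F1) and (F2), $m_k$ is Lipschitz on $[\delta,L]$. Therefore
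\[
\int\big(F^x(\omega,\bt)-F(\omega,\bt)\big)\,\mu(\dd\omega)=g_k(x)-g_k(t_k)=m_k(t_k)(x-t_k)+O(\varepsilon^2).
\]
For $F=F_{k,\rho}^{\rm miss}$ put $F^x:=F$. It remains to expand the integral of $F^x(\omega,\theta)-F^x(\omega,\bt)$.

Let $(s,r)$ be a link of $\omega$ which is critical at $j$. If $s,r$ are consecutive arrivals at $j$ in the Che network, let $\Delta^x(\omega;s,r)$ be the value of $F^x$ in that network when $r$ is declared a hit at $j$, minus its value when $r$ is declared a miss. Otherwise let it be $0$. By (F1), the timers $\theta$ and $\bt$ can decide differently only on critical links. So, if $\omega$ has at most one critical link,
\begin{equation}\label{pivot}
F^x(\omega,\theta)-F^x(\omega,\bt)=\sum_j\ \sum_{(s,r)\text{ critical at }j}\Delta^x(\omega;s,r)\big(\ind\{r-s\le\theta_j(r)\}-\ind\{r-s\le t_j\}\big).
\end{equation}
If $\omega$ has more than one, the two sides differ by at most twice the number of its critical links. By the Mecke formula for $\omega_\xi$ given $Z$, the $\mu$-integral of the right side of \eqref{pivot} equals
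\begin{equation}\label{integral}
\sum_j\sum_{\rho}\sum_{\rho'\ni j}\int_W\dd r\int_{t_j}^{\theta_j(r)}\dd w\int_\R\dd\xi\ \EE\big[h_\rho(r-w-\xi,Z)\,\hat h_{\rho'}(r-\xi,Z)\,\Delta^x(\hat\omega^w;r-w,r)\big].
\end{equation}
Here $\hat\omega$ is $\omega_\xi$ with its requests of route $\rho'$ in $(r-\delta,r)$ removed, and $\hat\omega^w:=\hat\omega\cup\{(r-w,\rho),(r,\rho')\}$.

For given $j$, call $(\hat\omega,r)$ \emph{bad} if one of the following holds:
\begin{enumerate}
\item $\hat\omega$ has a critical link;
\item $\hat\omega$ has a request within $2\varepsilon$ of $-t_k$ or of the set $\{r,r-t_j\}+\{0,\pm t_1,\dots,\pm t_K\}$;
\item $r$ or $r-t_j$ is within $2\varepsilon$ of $\{0,-\delta,-t_k\}$.
\end{enumerate}
Suppose that $(\hat\omega,r)$ is not bad, and let $w$ and $x$ vary within $\varepsilon$ of $t_j$ and $t_k$ respectively. Then $(r-w,r)$ is the only critical link of $\hat\omega^w$. The order of the requests does not change, and neither does their membership of the observation interval. Nor does any comparison of a distance with a timer, except that of $w$ with $t_j$ at cache $j$; for the other caches of $\rho'$ this follows from $(D)$. Hence $\Delta^x(\hat\omega^w;r-w,r)$ does not depend on $w$ and $x$.

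Given $Z$, the process $\hat\omega$ is Poisson with intensity at most $V(Z)$. So the second event has conditional probability at most $A\varepsilon V(Z)$. The same holds for the first. To see this, apply the Mecke formula to the earlier request of the link. It must lie within $\varepsilon$ of $r'-t_l$, for some $l$ and some fresh request $r'\in W$ of the remaining configuration, and the number of such $r'$ is at most a constant. The third event confines $r$ to a set of measure $O(\varepsilon)$.

By \eqref{pair}, bad configurations therefore contribute at most $A\varepsilon\varpi(\varepsilon)$ to \eqref{integral}. This remains true if $\Delta^x$ is replaced by $1$ and $w$ ranges over $[t_j-\varepsilon,t_j+\varepsilon]$. In this form the estimate also bounds the integrated error in \eqref{pivot} due to histories with several critical links. So, at a total cost $O(\varepsilon\varpi(\varepsilon))$, we may use \eqref{integral} and evaluate $\Delta^x$ in it at $w=t_j$, $x=t_k$.

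Finally we replace $w$ by $t_j$ in the factor $h_\rho$. For $|w-t_j|\le\varepsilon$,
\[
\int|h_\rho(u-w,z)-h_\rho(u-t_j,z)|\,\hat h_{\rho'}(u,z)\,\dd u\le\min\big(AV(z),\,\varepsilon V(z)^2\big),
\]
by \eqref{pair}, the bound on the total variation and $\hat h_{\rho'}\le V$. This again costs $O(\varepsilon\varpi(\varepsilon))$. The integrand no longer depends on $w$, and the expansion follows. The kernels are bounded by \eqref{pair}. They vanish outside $W_j$ because, as in (F3), decisions at $j$ outside $W_j$ do not affect $F$. For $F_k^{\rm in}$ they coincide with \eqref{kappa}, since $\Delta=0$ there unless the request $(r,\rho')$ is fresh.
\end{proof}

\begin{Remark}\label{r:tag}
In \cite{LT} the eviction time is seen by a tagged content. In a network, a tagged content also perturbs the upstream caches. Propositions \ref{p:lln}, \ref{p:ldp} and \ref{p:clt} remain valid if a fixed history is added to $\Pi$. Indeed, the mass that $\Pi/\lambda$ gives to any set changes by at most $1/\lambda$, which does not affect Lemma \ref{l:sanov}. By Lemma \ref{l:stab} and stationarity, \eqref{bahadur} is not affected either.
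\end{Remark}

\subsection{The hit probabilities: error estimate}

Let $p_{{\rm hit},k}$ be the mean number of hits at cache $k$ per unit time, divided by the total request rate $\lambda v$. Let $p_{{\rm Che},k}$ be the same quantity in the Che network. It does not depend on $\lambda$.

\begin{Proposition}\label{p:err}
For every $k$, the following hold as $\lambda\to\infty$.

\noindent$(i)$ $p_{{\rm hit},k}\to p_{{\rm Che},k}$.

\noindent$(ii)$ Under $(V_1)$, $|p_{{\rm hit},k}-p_{{\rm Che},k}|=O(\lambda^{-1/2})$.

\noindent$(iii)$ Under $(V_\beta)$ and $(D)$, this error is $o(\lambda^{-1/2})$ if $\beta=1$, and $O(\lambda^{-\beta/2})$ if $1<\beta\le2$. In particular it is $O(1/\lambda)$ under $(V_2)$ and $(D)$.
\end{Proposition}

\begin{Example}
Let $h_\rho(t,z)=z\bar h_\rho(t)$, where $\bar h_\rho$ is integrable and of bounded variation. Then $(V_\beta)$ means $\EE Z^\beta<\infty$. This covers the rectangular profiles with Pareto volumes of exponent $\alpha>1$ used in the numerical section of \cite{LT}. Under $(D)$, the central limit theorem holds for every such $\alpha$. The error is $O(1/\lambda)$ if $\alpha>2$, and $O(\lambda^{-\beta/2})$ for every $\beta<\alpha$ if $\alpha\le2$.
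\end{Example}

\begin{Remark}
The order $1/\lambda$ cannot be improved. For $K=1$ and $m_1\in C^2(0,\infty)$, Theorem 7 of \cite{olmos} expands the error as $a/C_1+o(1/C_1)$, where $a$ is a nonzero multiple of $(\log m_1)''(t_1)$. For the profile $e^{-t}\ind\{t\ge0\}$ we have $m_1(t)=\int_0^1\exp(-y(1-e^{-t}))\,\dd y$, and so $(\log m_1)''>0$.
\end{Remark}

\begin{proof}[Proof of Proposition \ref{p:err}]
$(i)$ Let $N(\omega)$ be the number of requests of $\omega$ in $[0,1]$. Apply Lemma \ref{l:cont} with $\nu=\mu$ and $R=1$. It gives a set $B$ with $\mu(B)<\eta$ and an open cylinder $O\ni\mu$ such that, for large $\lambda$,
\[
v\,|p_{{\rm hit},k}-p_{{\rm Che},k}|\le\int_BN\,\dd\mu+\EE\Big[\ind\{\Pi/\lambda\notin O\}\,\frac1\lambda\sum_{\omega\in\Pi}N(\omega)\Big].
\]
The last term tends to $0$, because $\lambda^{-1}\sum N(\omega)\to v$ in $L^1$ and $\PP(\Pi/\lambda\notin O)\to0$. The first term tends to $0$ with $\eta$, because $N\in L^1(\mu)$.

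$(ii)$ Let $F=F_{k,\rho}^{\rm miss}$, and let $N_{k,\rho}$ be the number of requests with route $\rho$ which miss at $k$ during $[-\delta,0)$ in the LRU network. By (F3), $N_{k,\rho}=\sum_{\omega\in\Pi}F(\omega,\theta(\Pi))$ unless $\max_j\sup_{W_j}|\tau_j-t_j|>\varepsilon_0$. Both sides are bounded by the number of requests in $[-\delta,0)$. By the Mecke formula and Lemma \ref{l:apriori}, their expectations therefore differ by at most $\lambda v\delta\,\PP(G_1^c)$. Lemma \ref{l:mecke} now gives
\begin{equation}\label{misses}
\EE N_{k,\rho}=\lambda\,\EE\int F(\omega,\theta(\Pi))\,\mu(\dd\omega)+O(1)=\lambda\int F(\omega,\bt)\,\mu(\dd\omega)+\EE\bar S+O(1).
\end{equation}
The hits at $k$ along $\rho$ are the arrivals minus the misses. The arrivals are the misses at the preceding cache of $\rho$, or all the requests with route $\rho$ if $k$ is its first cache. So $(ii)$ follows from $\EE|\bar S|\le A\sqrt\lambda$.

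$(iii)$ Take expectations in \eqref{linear}. We have $\EE\widetilde\Pi(\varphi_k)=0$, and $\EE y_j(r)$ does not depend on $r$. So \eqref{rem} and induction on $k$ give $|\EE y_k(r)|\le Ae_\lambda$ for all $k$. Lemma \ref{l:lin} then shows that $|\EE\bar S|\le A\lambda e_\lambda$ in \eqref{misses}. The error is therefore $O(e_\lambda)$, and we have seen that $e_\lambda=o(\lambda^{-1/2})$. Under $(V_\beta)$, the inequality $\min(1,y)\le y^{\beta-1}$ gives $\varpi(\varepsilon)\le A\varepsilon^{\beta-1}$ on $[0,\varepsilon_0]$. Hence $e_\lambda\le\lambda^{-1}+A\,\EE U^\beta=O(\lambda^{-\beta/2})$.
\end{proof}

\section{Two caches in series}

Let $K=2$, with the single route $\{1,2\}$ and profile $h$. Under $\mu$, the histories consisting of exactly two requests, at times $r-w$ and $r$, have the density
\[
\gamma(w):=\int_\R\EE\Big[h(u,Z)\,h(u+w,Z)\,e^{-\int h(t,Z)\,\dd t}\Big]\,\dd u
\]
with respect to $\dd r\,\dd w$. Under $(V_1)$ the function $\gamma$ is continuous, by the $L^1$ continuity of translations and dominated convergence.

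If the first cache is replaced by its timer, the contents reach the second cache independently. The single-cache formula then predicts the asymptotic variance $c_2/m_2(t_2)^2$ for $\sqrt\lambda\,T_2$. The next proposition shows that this value is too small. It also shows that $(D)$ cannot be dropped from Proposition \ref{p:err}$(iii)$.

\begin{Proposition}\label{p:tandem}
Assume $(V_1)$ and $\gamma(t_1)>0$.

\noindent$(i)$ For every $c_2>0$ we have $\Sigma_{22}>c_2/m_2(t_2)^2$.

\noindent$(ii)$ If $c_2=t_1m_1(t_1)$, then $t_2=t_1$ and $p_{{\rm Che},2}=0$, whereas
\[
0<\liminf_{\lambda\to\infty}\sqrt\lambda\,p_{{\rm hit},2}\le\limsup_{\lambda\to\infty}\sqrt\lambda\,p_{{\rm hit},2}<\infty .
\]
\end{Proposition}

\begin{proof}
$(i)$ Turning a miss at cache $1$ into a hit removes one arrival at cache $2$ and changes no other. Hence $\kappa_{21}\le0$. Keeping only the event $\omega_\xi=\emptyset$ in \eqref{kappa} gives $\kappa_{21}(r)\le-\gamma(t_1)$ for $-t_2<r<\min(0,t_1-t_2)$. By \eqref{psi},
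\[
\psi_2=-\frac{\varphi_2+\chi}{m_2(t_2)},\qquad\chi(\omega):=\frac1{m_1(t_1)}\int|\kappa_{21}(r)|\,\varphi_1(\omega-r)\,\dd r\ge0 .
\]
The function $\chi$ is positive on the singletons with time in $(-t_2-t_1,-t_2)$. So $m_2(t_2)^2\,\Sigma_{22}\ge c_2+\int\chi^2\,\dd\mu>c_2$.

$(ii)$ In the Che network, the arrivals of a content at cache $2$ are more than $t_1$ apart, and their rate under $\mu$ is $m_1(t_1)$. So $g_2(t_1)=t_1m_1(t_1)$. This gives $t_2=t_1$ and, as noted in \cite[Section 4]{LT}, $p_{{\rm Che},2}=0$. The upper bound is Proposition \ref{p:err}$(ii)$.

For the lower bound, choose $\varepsilon_0$ so small that $\gamma\ge\gamma(t_1)/2$ on $[t_1-\varepsilon_0,t_1+\varepsilon_0]$. The difference $F_1^{\rm miss}-F_2^{\rm miss}$ counts the hits at cache $2$ during $[-\delta,0)$, so it is nonnegative. It equals $1$ on the two-request histories with $r\in[-\delta,0)$ and $\theta_1(r)<w\le\theta_2(r)$. By \eqref{misses} and stationarity,
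\[
\lambda v\delta\,p_{{\rm hit},2}\ge\tfrac12\lambda\delta\,\gamma(t_1)\,\EE\big(y_2(0)-y_1(0)\big)^+-A .
\]
For $K=2$, \eqref{bahadur} holds without $(D)$. So $\sqrt\lambda\,(y_2(0)-y_1(0))$ converges in law to a centered normal variable with variance $\int(\psi_2-\psi_1)^2\,\dd\mu$. This variance is positive, because $\varphi_1=\varphi_2=0$ and $\chi>0$ on the singletons with time in $(-2t_1,-t_1)$. Fatou's lemma completes the proof.
\end{proof}

\end{document}
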